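# The minimax cost of spatial recursion in density estimation

Claude

*Autonomous unpublished manuscript*

## *Le coût minimax de la récursion spatiale en estimation de la densité*

**ABSTRACT**

In a spatial recursion on a cube of $n$ sites of $\mathbb Z^N$, $N\ge2$, each site computes a state of $B$ bits from its observation and the states of its $N$ predecessors. The marginal density is then estimated from the states on the outgoing faces. For $\beta$-Hölder densities and integrated squared error on $[0,1]^d$, we determine the minimax risk for all $n$ and $B$, up to constant factors in the risk and in $B$. The rules may be randomized and may depend on the site and on $\beta$. The fields are stationary, with bounded pair densities and pairwise mixing coefficients decaying with exponent $2N$. The rate $(nB)^{-2\beta/(2\beta+d+d/N)}$ appears, even for independent data, and the usual nonparametric rate is attainable if and only if $B$ is at least of order $n^{d/(N(2\beta+d))}$.

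**RÉSUMÉ**

Nous déterminons le risque quadratique intégré minimax des récursions spatiales à $B$ bits par site sur un cube de $\mathbb Z^N$, $N\ge 2$, à des facteurs constants près sur le risque et sur $B$. La densité est höldérienne de régularité connue ; le champ est stationnaire, à densités bivariées bornées, et mélangeant par paires avec l'exposant $2N$.

## 1. Introduction

This paper is about the accuracy that is lost when a density is estimated recursively over space. Recursive methods are meant for data that cannot all be stored or gathered in one place: each observation updates a summary and is then discarded. One would like to know how large the summary handed from site to site has to be, and what can still be achieved when it is smaller.

Recursive kernel estimators go back to Wolverton and Wagner [18], and kernel estimators for mixing random fields to Tran [16]. Amiri, Dabo-Niang and Yahaya [5] combined the two. They number the sites, update the estimate along this numbering, and recover the usual mean square rate. In their scheme the summary is an entire function, and it travels along a single path. Along a single path a large summary is unavoidable. To estimate a $\beta$-smooth density on $[0,1]^d$ at the usual rate, the last state must contain at least order $n^{d/(2\beta+d)}$ bits.

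A lattice allows another kind of recursion, in which each site receives a state from its predecessor in every coordinate direction. This is the scheme of two-dimensional state-space models [7], and it describes an array of sensors that talk only to their neighbours. We find the minimax risk of such recursions with $B$ bits per site, up to constant factors in the risk and in $B$. For $N\ge2$ and the fields of Section 3, the usual rate costs order $n^{d/(N(2\beta+d))}$ bits per site, the $N$-th root of the figure above. With fewer bits the lattice dimension enters the exponent of the risk, even when the observations are independent.

The closest results concern estimation under communication constraints. Han et al. [10], Barnes et al. [6] and Acharya et al. [2] treat density estimation when each observation is summarized by $B$ bits that reach the statistician directly. The constraint then produces the rate $(n2^B)^{-2\beta/(2\beta+2d)}$, and it has no effect once $B\ge\log_2 n$. Machines holding many observations are studied in [1,14,21]. In these works no message competes with others for a relay. On a lattice this competition causes a polynomial loss, even for $B$ much larger than $\log n$.

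Finite memory along a single path is the subject of Hellman and Cover [11], Leighton and Rivest [12] and, recently, Wu et al. [19]. Cut arguments for computing a prescribed function in a network appear in [9,15,20]. We know of no earlier minimax rate for density estimation by lattice recursions.

Our lower bound controls the trace of the Fisher information, as in [6]. Cutting the lattice at one scale gives the right exponent but loses a logarithm, because a block of sites might report only its most crowded cells. We remove this loss by an induction over scales. The upper bound uses a directed version of Leiserson's fat-tree [13], with an unbiased random compression in the spirit of mergeable summaries [3]. Its analysis needs only the laws of pairs of observations.

Section 2 defines the recursions and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5.

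## 2. The recursive spatial density estimates

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb N^N}$ be a strictly stationary field with values in $\mathbb R^d$ and marginal density $p$. Let $e_1,\dots,e_N$ be the coordinate vectors and $\mathbf 1=e_1+\dots+e_N$.

**H 2.1.** *$N\ge2$, and the field is observed on $\mathcal I_n=\{0,\dots,s-1\}^N$, where $s\ge2$ and $n=s^N$.*

Let $U$ be a random element independent of the field. A *recursion with $B$ bits* is a family of states

$$V_{\mathbf i}=f_{\mathbf i}\big(X_{\mathbf i},V_{\mathbf i-e_1},\dots,V_{\mathbf i-e_N},U\big)\in\{0,1\}^B,\qquad \mathbf i\in\mathcal I_n, \tag{1}$$

where the $f_{\mathbf i}$ are measurable and $V_{\mathbf i}=0$ outside $\mathbb N^N$. The *frontier* of $\mathcal I_n$ is the set of its sites having some coordinate equal to $s-1$. Its states are those that must be kept in order to continue (1) on a larger region. A *recursive estimate* $\hat p$ is a measurable function of $U$ and of the frontier states, with values in $L^2([0,1]^d)$.

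Thus $B$ limits what each site stores and passes on. The time needed to evaluate $f_{\mathbf i}$ is not restricted.

## 3. General assumptions

Fix $\beta>0$ and $L>1$, and put $k_\beta=\lceil\beta\rceil-1$.

**H 3.1.** *On $[0,1]^d$, the density $p$ and its partial derivatives up to order $k_\beta$ are bounded by $L$. Those of order $k_\beta$ are Hölder with exponent $\beta-k_\beta$ and constant $L$.*

**H 3.2.** *For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density bounded by $L^2$.*

**H 3.3.** *For $\mathbf i\ne\mathbf j$ and all Borel sets $A,A'$,*
$$|\mathbb P(X_{\mathbf i}\in A,X_{\mathbf j}\in A')-\mathbb P(X_{\mathbf i}\in A)\mathbb P(X_{\mathbf j}\in A')|\le L\|\mathbf i-\mathbf j\|^{-2N}.$$

For $\beta=2$ and a suitable $L$, these conditions follow from those of [5], where mixing is assumed between finite sets with an exponent above $4N$. Every independent field satisfying H 3.1 also satisfies H 3.2 and H 3.3.

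The minimax risk is

$$R(n,B)=\inf\ \sup\ \mathbb E\int_{[0,1]^d}(\hat p-p)^2 .$$

The infimum is over recursive estimates with $B$ bits, and the supremum is over fields satisfying H 3.1–3.3. The rules may depend on $n,\beta,L$; Remark 1 removes the dependence on $n$ in the main cases. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $N,d,\beta,L$.

## 4. Minimax results

Define

$$r(n,B)=n^{-\frac{2\beta}{2\beta+d}}+(n2^B)^{-\frac{2\beta}{2\beta+2d}}+(nB)^{-\frac{2\beta}{2\beta+d+d/N}}+\big(Bn^{1-1/N}\big)^{-\frac{2\beta}{d}}. \tag{2}$$

**Theorem 1.** *Under H 2.1, $R(n,B)\ge c\,r(n,B)$ for every integer $B\ge1$. This remains true if the supremum is restricted to independent fields.*

**Theorem 2.** *Under H 2.1, there is an integer $C_0=C_0(N,d,\beta,L)$ such that $R(n,C_0B)\le C\,r(n,B)$ for every integer $B\ge1$.*

The first term of (2) is the unconstrained rate. The second is the known cost of describing one observation by $B$ bits [2,6,10]. The fourth reflects the number of bits on the frontier.

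The third term comes from a bottleneck at an intermediate scale. Suppose that the density is resolved into $M$ cells. A cube of $M$ sites has about one observation per cell, so its histogram takes about $M$ bits. Its faces let out only about $BM^{1-1/N}$ bits. The theorems show that, apart from the other three constraints, the effective sample size is indeed of order $nBM^{-1/N}$.

**Corollary.** *Assume H 2.1.*

(i) *$R(n,B_n)=O(n^{-2\beta/(2\beta+d)})$ if and only if $\liminf_n B_n\,n^{-d/(N(2\beta+d))}>0$.*

(ii) *Uniformly in $B\ge 2C_0\log_2n$,*
$$R(n,B)\asymp n^{-\frac{2\beta}{2\beta+d}}+(nB)^{-\frac{2\beta}{2\beta+d+d/N}}+\big(Bn^{1-1/N}\big)^{-\frac{2\beta}{d}}.$$
*The last term can be omitted if $\beta\ge d/(2N(N-1))$.*

(iii) *For each fixed $B\ge C_0$, $R(n,B)$ has exact order $n^{-\beta/(\beta+d)}$ as $n\to\infty$.*

The corollary follows by comparing the terms of (2). When $B$ is unbounded but smaller than $2C_0\log_2 n$, the factor $C_0$ matters in $2^B$. There the theorems only place the risk between the orders $r(n,B)$ and $r(n,\lfloor B/C_0\rfloor)$.

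As an example, take real observations in the plane and $\beta=2$. The optimal risks are as follows.

| Bits per site | Order of the risk |
|---|---|
| a large enough constant | $n^{-2/3}$ |
| a large enough multiple of $\log n$ | $(n\log n)^{-8/11}$ |
| $n^{1/10}$ or more | $n^{-4/5}$ |

Along a single path, a bounded state gives no consistent estimate, and the rate $n^{-4/5}$ needs at least order $n^{1/5}$ bits.

The next theorem shows that the exponents in part (ii) of the corollary are not caused by the one-way character of (1).

**Theorem 3.** *Assume H 2.1. Let the sites broadcast bits to all their nearest neighbours in any number of rounds, on a schedule fixed in advance. Each bit is a function of $U$, the sender's observation and the bits it has heard, and each site broadcasts at most $B$ bits in all. Then every estimate based on $U$ and the bits broadcast on the $2N$ faces of $\mathcal I_n$ has risk at least $c\,r(n,B\log_2n)$ for some independent field satisfying H 3.1.*

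**Remark 1.** The final size of the region need not be known. The estimates built for Theorem 2 send their output along lines parallel to $e_1$. Run one of them on each cube $\{2^k,\dots,2^{k+1}-1\}^N$ and prolong its output lines indefinitely. These lines meet neither the other cubes nor their lines, and $\mathcal I_n$ contains such a cube of side at least $s/4$. Hence, if $B(n)$ is $1$, $\log_2 n$ or a positive power of $n$, a single recursion has risk $O(r(n,B(n)))$ for all $n$, using $O(B(2+\|\mathbf i\|^N))$ bits at site $\mathbf i$.

## 5. Proofs

The risk $R(n,B)$ does not increase with $s$. Indeed, each outgoing face of a cube can be copied forward in its normal direction, and a site outside the cube lies on at most one of the lines used. Also, $r(n,B)$ changes by a bounded factor when $s$ is doubled. In Theorems 1 and 2 we may therefore assume that $s$ is a power of $2$. A dyadic cube of sites of side $2^j$ is said to have *level* $j$.

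### 5.1. Theorem 1

Fix a nonzero smooth function $g$ with compact support in $(0,1)^d$, such that $\int g=0$ and $|g|\le1/2$. Let $M$ be the $d$-th power of an integer. Divide $[0,1]^d$ into $M$ equal cubic cells, and let $g_a$ be $g$ transported to cell $a$ by an affine change of variable. Put

$$p_\theta=1+\sum_{a=1}^M\theta_ag_a\ \text{ on }[0,1]^d,\qquad \theta\in[-\delta,\delta]^M,\qquad \delta=cM^{-\beta/d}.$$

For small $c$, these densities satisfy H 3.1 and $p_\theta\ge1/2$. Each cell has probability $1/M$. We take the observations independent with density $p_\theta$. All the bounds below concern averages over $\theta$, so we may fix $U$.

**The fourth term.** The estimate takes at most $2^b$ values, where $b=NBs^{N-1}$. Choose $M\asymp b$ with $M\ge8(b+1)$. By the Varshamov–Gilbert bound [17, Lemma 2.9], there are at least $2^{M/8}\ge2^{b+1}$ points of $\{0,\delta\}^M$ at mutual Hamming distance at least $M/8$. Their densities are at mutual $L^2$ distance at least $c'\delta$. At least half of them are therefore at distance at least $c'\delta/2$ from every value of the estimate. This gives a risk $\gtrsim b^{-2\beta/d}$. With $b=B$, the same argument proves the statements made above about a single path.

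**The other terms.** The score of one observation is the vector $\xi=(g_a/p_\theta)_{a\le M}$. It is centred, and $|\xi_a|$ is at most the indicator of cell $a$. For a set $Q$ of sites, let $S_Q=\sum_{\mathbf i\in Q}\xi(X_{\mathbf i})$. The trace of the Fisher information of the frontier states is

$$\mathcal F(\theta)=\mathbb E\big\|\mathbb E[S_{\mathcal I_n}\mid\text{frontier states}]\big\|^2,$$

where the norm is Euclidean.

**Proposition 1.** *If $M\le n$, then $\mathcal F(\theta)\lesssim n\min\{1,\ 2^B/M,\ BM^{-1/N}\}$ for all $\theta$.*

We first deduce the theorem. The frontier takes finitely many values, whose probabilities are polynomials in $\theta$, each positive or identically zero. Use the product prior with factors $\delta^{-1}\cos^2(\pi\theta_a/2\delta)$. The van Trees inequality [8] gives, for every estimator $\hat\theta$,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{M^2}{\sup_\theta\mathcal F(\theta)+\pi^2M/\delta^2}.$$

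Project $\hat p-1$ on the orthogonal functions $g_a$, whose squared norms have order $1/M$. The Bayes risk of $\hat p$ is then

$$\gtrsim \frac{M}{\sup_\theta\mathcal F(\theta)+M^{1+2\beta/d}}. \tag{3}$$

Let $M$ be the largest $d$-th power not exceeding
$$\min\big\{n^{d/(2\beta+d)},\ (n2^B)^{d/(2\beta+2d)},\ (nB)^{d/(2\beta+d+d/N)}\big\}.$$
Proposition 1 gives $\mathcal F\lesssim M^{1+2\beta/d}$. So (3) is $\gtrsim M^{-2\beta/d}$, which accounts for the first three terms of (2).

The proposition needs a lemma.

**Lemma 1.** *Let $Q$ have at most $M$ sites. Let $O$ be a function of the data that takes at most $2^b$ values when $X_{Q^c}$ is fixed, and let $Z=\mathbb E[S_Q\mid O,X_{Q^c}]$. Then, for $t\ge2$,*
$$\mathbb E\sum_a\min(Z_a^2,t^2)\le2tb.$$

*Proof.* For a fixed $u\in[-1,1]^M$ we have $|\langle u,\xi\rangle|\le1$ and $\mathbb E\langle u,\xi\rangle^2\le\|u\|^2/M$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $\mathbb E\exp(\langle u,S_Q\rangle-\|u\|^2)\le1$.

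Now let $u_a$ be the projection of $Z_a/t$ on $[-1,1]$. Given $X_{Q^c}$, the vector $u$ takes at most $2^b$ values. Summing over them gives $\mathbb E\exp(\langle u,S_Q\rangle-\|u\|^2)\le2^b$. By Jensen's inequality,
$$\mathbb E\langle u,Z\rangle-\mathbb E\|u\|^2=\mathbb E\big(\langle u,S_Q\rangle-\|u\|^2\big)\le b.$$
As $\langle u,Z\rangle\ge t\|u\|^2$, we obtain $t^2\,\mathbb E\|u\|^2\le t^2b/(t-1)\le2tb$. □

*Proof of Proposition 1.* Let $Q$ be a dyadic cube. Its *input* consists of the states of the predecessors of its sites that lie outside $Q$. The input is a function of $X_{Q^c}$. Its *output* $O_Q$ consists of the states on its $N$ outgoing faces, and is a function of the input and $X_Q$. Put

$$Z_Q=\mathbb E[S_Q\mid O_Q,X_{Q^c}].$$

By independence, $Z_Q$ depends only on the input and output of $Q$.

Fix an even $C^4$ function $\varphi$ that vanishes on $[-1,1]$, with $0\le\varphi''\le1$ and $\varphi''=1$ outside $(-2,2)$. With sums over the cubes of level $j$, define

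$$F_j=\sum_Q\mathbb E\|Z_Q\|^2,\qquad \Phi_j=\sum_Q\sum_a\mathbb E\varphi(Z_{Q,a}),\qquad \eta_j=2^{jN}/M.$$

At the top level, $F_j=\mathcal F(\theta)$. The quantity $\Phi_j$ measures the information carried by large coordinates. Since $|\xi_a|\le1$, we have $\Phi_0=0$.

*Step 1: merging cubes.* Let $Q$ have level $j+1$, and list its children $Q_1,\dots,Q_{2^N}$ lexicographically. The input of $Q_l$ is determined by the input of $Q$ and the outputs of the earlier children. So, once $X_{Q^c}$ is fixed, prescribing all the outputs $O_{Q_l}$ amounts to imposing one separate condition on each $X_{Q_l}$. Therefore
$$\mathbb E[S_{Q_l}\mid X_{Q^c},O_{Q_1},\dots,O_{Q_{2^N}}]=Z_{Q_l}.$$
These outputs determine $O_Q$, whence

$$Z_Q=\mathbb E\Big[\sum_lZ_{Q_l}\,\Big|\,O_Q,X_{Q^c}\Big]. \tag{4}$$

Given $X_{Q_l^c}$, the vectors $Z_{Q_1},\dots,Z_{Q_{l-1}}$ are fixed and $Z_{Q_l}$ is centred. The $Z_{Q_l}$ are thus orthogonal, and (4) gives $F_{j+1}\le F_j$.

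*Step 2: single sites.* Clearly $F_0\le n$. Fix the input of a site, and let $A$ be the event that its state takes a given value. Then $|\mathbb E\xi_a1_A|\le1/M$ and $\sum_a|\mathbb E\xi_a1_A|\le\mathbb P(A)$, so that
$$\|\mathbb E\xi1_A\|^2/\mathbb P(A)\le1/M.$$
Summing over the values of the state gives $F_0\le n2^B/M$, as in [6]. This proves the first two bounds.

*Step 3: the capacity of the faces.* The output of a cube of level $j$ has at most $NB2^{j(N-1)}$ bits. Moreover $z^2\le\min(z^2,9)+18\varphi(z)$. Lemma 1 with $t=3$ gives

$$F_j\le6NBn2^{-j}+18\,\Phi_j\qquad\text{if }\eta_j\le1. \tag{5}$$

*Step 4: large coordinates appear slowly.* We claim that

$$\Phi_{j+1}\le\Phi_j+C\eta_jF_j. \tag{6}$$

For real $x,y$, Taylor's formula gives

$$\begin{aligned}&\varphi(x+y)-\varphi(x)-\varphi(y)-y\varphi'(x)-x\varphi'(y)\\&\qquad=\int_0^y(y-t)\big[\varphi''(x+t)-\varphi''(t)-x\varphi'''(t)\big]dt\ \le\ Cx^2y^2.\end{aligned}\tag{7}$$

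In the setting of Step 1, take $x=\sum_{l'<l}Z_{Q_{l'},a}$ and $y=Z_{Q_l,a}$. Let $\mathbb E'$ denote expectation given $X_{Q_l^c}$, under which $x$ is fixed. The function $\chi(y)=(|y|-1)_+$ is convex, and $|\varphi'(y)|\le\chi(y)\le y^2$. Let $\nu$ be the number of observations of $Q_l$ in cell $a$. Jensen's inequality gives

$$\mathbb E'y=0,\qquad \mathbb E'y^2\le\eta_j,\qquad \mathbb E'\chi(y)\le\mathbb E(\nu-1)_+\le\mathbb E\nu(\nu-1)\le\eta_j^2.$$

Also $|x\varphi'(y)|\le\eta_jy^2+\eta_j^{-1}x^2\chi(y)$. Taking expectations in (7), we get

$$\mathbb E\varphi(x+y)\le\mathbb E\varphi(x)+\mathbb E\varphi(y)+C\eta_j(\mathbb Ex^2+\mathbb Ey^2).$$

Sum over $l$, $a$ and $Q$, computing $\mathbb Ex^2$ by orthogonality. Then (4) and the convexity of $\varphi$ give (6).

*Step 5: conclusion.* Let $J$ be the largest integer with $\eta_J\le1$. Level $J$ exists because $M\le n$, and $\sum_{j<J}\eta_j\le1$. By (5) and (6),
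$$\Phi_{j+1}\le(1+C\eta_j)\Phi_j+CnB\eta_j2^{-j}\qquad(j<J).$$
Since $\Phi_0=0$ and $N\ge2$,

$$\Phi_J\lesssim\frac{nB}M\sum_{j<J}2^{j(N-1)}\lesssim nB2^{-J}.$$

Using (5) once more, $\mathcal F(\theta)\le F_J\lesssim nB2^{-J}\asymp nBM^{-1/N}$. □

### 5.2. Theorem 2

We may assume that $n$ is large, since otherwise $\hat p=0$ suffices. We first embed a network of processors in the lattice. We then reduce estimation to counting, and carry out the counting in two ways according to the size of $B$.

#### A network inside the lattice

Divide $\{0,\dots,s/4-1\}^N$ into $D$ cubes of level $K\ge1$, called *districts*. Each has $m=2^{KN}=n/(4^ND)$ sites.

Call a sequence of integers $\rho_1,\dots,\rho_K$ *admissible* if:

- $\rho_1=0$ and $0\le\rho_{j+1}-\rho_j\le2$;
- the numbers $v_j=j-1-\rho_j$ are nonnegative and take each value at most $2N+3$ times.

Put
$$A_j=\{u\in\{0,\dots,2^{\rho_j}-1\}^N:\ u_N\equiv u_1+\dots+u_{N-1}\pmod{2^{\rho_j}}\}.$$
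Then $|A_j|=2^{(N-1)\rho_j}$, and any $N-1$ coordinates of $u\in A_j$ determine the remaining one. For $j'\ge j$, reduction modulo $2^{\rho_j}$ maps $A_{j'}$ onto $A_j$ with fibres of equal size.

There is a *processor* $(Q,u)$ for every cube $Q$ of level $j\ge1$ within a district and every $u\in A_j$. Write $[t]=t(e_1+e_N)$, which belongs to $A_j$ for $0\le t<2^{\rho_j}$. Fix an integer $h\ge1$. *Wires* run:

(a) from each site of a cube $Q$ of level $1$ to $(Q,0)$;

(b) from $(Q',u')$ to $(Q,u)$, whenever $Q'$ is a child of $Q$ and $u$ reduces to $u'$;

(c) from $(Q,[t])$ to $(Q,[t+h])$, whenever both exist.

A site sends a function of its observation and $U$. A processor sends functions of $U$ and the messages it receives. Finally, fix $1\le J\le K$. For each district $Q$ and each $w\in A_J$, every processor $(Q,u)$ such that $u$ reduces to $w$ contributes a binary string. The bitwise sum modulo $2$ of these strings is the *report* $(Q,w)$.

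**Lemma 2.** *Let $(\rho_j)$ be admissible, let all messages and reports have at most $b$ bits, and suppose that*

$$D|A_J|\le(s/4)^{N-1}. \tag{8}$$

*Then a recursion with $C_Nb$ bits delivers all reports to the face $i_1=s-1$. The constant $C_N$ depends only on $N$.*

*Proof.* If $Q$ has level $j$ and lowest corner $c_Q$, place $(Q,u)$ at the site

$$c_Q+2^{j+1}\mathbf 1+2^{v_j}(2u+\mathbf 1)\ \in\ Q+2^{j+1}\mathbf 1.$$

Every coordinate of this site is an odd multiple of $2^{v_j}$. The end of each wire differs from its start and is at least as large in every coordinate. Route the wire by increasing the first coordinate, then the second, and so on. The state of a site lists the messages on the wires leaving it. This is a recursion of the form (1), and we must show that a given site lies on boundedly many wires.

Wires (a) have bounded length, so they cause no difficulty.

Suppose that a wire (b) from level $j$ to level $j+1$ passes through the site in direction $k$. Each of the other $N-1\ge1$ coordinates of the site is a coordinate of an endpoint, hence an odd multiple of $2^{v_j}$ or $2^{v_{j+1}}$. Admissibility leaves boundedly many choices for $j$. The cubes $Q',Q$ lie within distance $O(2^j)$ of the site, which leaves boundedly many choices for them. The same $N-1$ coordinates then determine the corresponding coordinates of $u'$, hence $u'$ itself. There are at most $4^N$ choices for $u$.

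A wire (c) consists of two segments, each on an axis-parallel line through one endpoint. The same argument leaves boundedly many choices for this endpoint, and a processor has at most two such wires.

It remains to route the reports. A row of districts in direction $e_1$ has $D^{1/N}$ members. Condition (8) says that $D^{1/N}\le2^{(K-\rho_J)(N-1)}$. So the members of a row can be given distinct offsets
$$o_Q\in\{0\}\times\{0,\dots,2^{K-\rho_J}-1\}^{N-1}.$$
Route the contributions to the report $(Q,w)$, by the same rule, to the site
$$c_Q+3\cdot2^K\mathbf 1+2^{\rho_J}o_Q+w\ \in\ \mathcal I_n.$$
Paths with a common target coincide after they meet. They form a tree, along which the contributions are added using $b$ bits per site. Given $Q$ and the direction of travel, the other $N-1$ coordinates determine $w$. Hence each site lies on boundedly many trees. From each target, send the report to the frontier in direction $e_1$. The lines used for different reports are distinct. □

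#### Reduction to counting

We use the orthonormal basis $(\psi_\lambda)$ of $L^2([0,1]^d)$ associated with piecewise polynomials of degree at most $k_\beta$ on dyadic partitions, as in [4]. A function of resolution $|\lambda|\ge0$ is supported on a dyadic cell of side $2^{-|\lambda|}$, with boundedly many functions per cell. It satisfies $|\psi_\lambda|\lesssim2^{|\lambda|d/2}$, and it is orthogonal to polynomials of degree at most $k_\beta$ if $|\lambda|\ge1$. By Taylor's formula, $\theta_\lambda=\int\psi_\lambda p$ obeys

$$|\theta_\lambda|\le C2^{-|\lambda|(\beta+d/2)}. \tag{9}$$

Extend $\psi_\lambda$ by zero outside $[0,1]^d$. By H 3.2, H 3.3 and the covariance inequality $|\mathrm{Cov}(Y,Y')|\le4\alpha\|Y\|_\infty\|Y'\|_\infty$ for the strong mixing coefficient $\alpha$,

$$|\mathrm{Cov}(\psi_\lambda(X_{\mathbf i}),\psi_\lambda(X_{\mathbf j}))|\lesssim\min\big\{2^{-|\lambda|d},\ 2^{|\lambda|d}\|\mathbf i-\mathbf j\|^{-2N}\big\}\qquad(\mathbf i\neq\mathbf j).$$

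Splitting the sum over $\mathbf j$ at distance $2^{|\lambda|d/N}$ shows that, for every district $Q$,

$$\mathrm{Var}\Big(\frac1m\sum_{\mathbf i\in Q}\psi_\lambda(X_{\mathbf i})\Big)\lesssim\frac1m. \tag{10}$$

Let $M=2^{\ell d}\le n$ and $\Lambda=\{\lambda:|\lambda|\le\ell\}$, so that $|\Lambda|\asymp M$. For $\lambda\in\Lambda$ put

$$\omega_\lambda=\min\{(\ell-|\lambda|+1)^2,\ \ell+1\},\qquad \kappa_\lambda=c\,\omega_\lambda2^{|\lambda|d/2}/M,\qquad \pi_\lambda=\kappa_\lambda\int|\psi_\lambda|.$$

Then

$$\pi_\lambda\lesssim\omega_\lambda/M,\qquad\sum_{\Lambda}\omega_\lambda\lesssim M,\qquad\sum_\Lambda\frac{\pi_\lambda}{\kappa_\lambda^2}\lesssim M\sum_\Lambda\frac{2^{-|\lambda|d}}{\omega_\lambda}\lesssim M. \tag{11}$$

For small $c$ we also have $\sum_\Lambda\kappa_\lambda|\psi_\lambda(x)|\le1$ for all $x$.

Each $\lambda\in\Lambda$ will be assigned to one district. Independently given the field, each site of a district emits at most one *token*. For $\lambda$ assigned to that district, it emits the token $(\lambda,\pm)$ with probability $(\pm\kappa_\lambda\psi_\lambda(X_{\mathbf i}))_+$. Let $T_y$ be the number of tokens equal to $y$.

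Consider $\nu$ sites of a district, a set $A$ of its indices, and $y=(\lambda,\pm)$ with $\lambda\in A$. Suppose these sites emit $\tau_y$ copies of $y$, and $\tau$ tokens with index in $A$. Writing $\pi(A)=\sum_{\lambda'\in A}\pi_{\lambda'}$, we get from H 3.2

$$\mathbb E\,\tau_y(\tau-1)\le L^2\nu^2\pi_\lambda\,\pi(A). \tag{12}$$

Our aim is to compute numbers $\hat T_y$ such that

$$\mathbb E(\hat T_y-T_y)^2\lesssim m\pi_\lambda,\qquad y=(\lambda,\pm). \tag{13}$$

Suppose that this has been done, and put
$$\hat\theta_\lambda=\frac{\hat T_{(\lambda,+)}-\hat T_{(\lambda,-)}}{m\kappa_\lambda},\qquad \hat p=\sum_\Lambda\hat\theta_\lambda\psi_\lambda.$$
Given the field, $T_{(\lambda,+)}-T_{(\lambda,-)}$ has mean $\kappa_\lambda\sum\psi_\lambda(X_{\mathbf i})$, the sum being over the district of $\lambda$. Its conditional variance has expectation at most $Lm\pi_\lambda$. By (10) and (13),
$$\mathbb E(\hat\theta_\lambda-\theta_\lambda)^2\lesssim(1+\pi_\lambda/\kappa_\lambda^2)/m.$$
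Together with (9) and (11), this gives

$$\mathbb E\int_{[0,1]^d}(\hat p-p)^2\lesssim M^{-2\beta/d}+M/m. \tag{14}$$

#### Case 1: $B\le\varepsilon\log_2n$

Here $\varepsilon=\varepsilon(N,d,\beta)>0$ is small. Put $G=2^B$ and choose $M\asymp(nG)^{d/(2\beta+2d)}$. Let $D$ be the least power of $2^N$ with $DG\ge|\Lambda|$, and assign at most $G$ indices to each district. Set $J_0=4B+24$ and $\nu=2^{NJ_0}$. For small $\varepsilon$,

$$m\asymp nG/M\asymp M^{1+2\beta/d},\qquad \nu^2G\log n=o(M),\qquad M(G\log n)^{N-1}=o(n^{1/2}). \tag{15}$$

In particular $K>J_0$. Take the admissible sequence $\rho_j=\lfloor(j-1)/2\rfloor$, and $h=2G$. Note that $2Gj\le2^{\rho_j}$ for all $j\ge J_0$.

*Levels up to $J_0$.* All processors of a cube compute the same message of $O(B)$ bits. It records:

- whether the cube emitted no token, one token or several;
- the token, if there is exactly one;
- the emission of a uniformly chosen site of the cube.

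The last item is obtained by using $U$ to select a child, independently for different cubes.

A cube of level $J_0$ with at most one token reports its true counts. A cube with several tokens reports $\nu$ copies of the emission of the chosen site, which may be empty. Given the tokens, the reported counts are unbiased and independent between cubes. The count of $y$ has conditional variance at most $\nu\tau_y(\tau-1)$, where $\tau$ is the number of tokens of the cube.

Let $\hat T_y$ be the sum of these counts over the district. By (11), (12) and (15),
$$\mathbb E(\hat T_y-T_y)^2\lesssim m\pi_\lambda\,\nu^2G(\log n)/M\lesssim m\pi_\lambda,$$
which is (13).

*Levels from $J_0$ to $K$.* The sums are computed exactly, digit by digit. Number the possible tokens of the district by $y\in\{0,\dots,2G-1\}$. At level $j$ each sum is at most $2^{jN}$, so it has at most $j$ digits in base $2^{N+1}$. The processor $(Q,[2Gk+y])$ holds digit $k$ of the sum for $y$, where $0\le k<j$.

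At level $J_0$ it reads this digit from the common message. At higher levels it adds the corresponding digits of the children, received on wires (b), and the carry, received on a wire (c). Absent digits count as zero. Carries are at most $2^N$, so all these messages have bounded length.

*Reports.* Let $J$ be the least level with $2^{\rho_J}\ge2GK$. Then $J\le K$, and different digits belong to different reports. Moreover $D|A_J|\lesssim M(G\log n)^{N-1}$, so (8) follows from (15) and $s^{N-1}\ge n^{1/2}$.

Lemma 2 and (14) give a recursion with $O(B)$ bits and risk $\lesssim(n2^B)^{-2\beta/(2\beta+2d)}\le r(n,B)$.

#### Case 2: $B>\varepsilon\log_2n$

*Parameters.* Put $B_*=n^{d/(N(2\beta+d))}$. Let $b=2^{a(N-1)}$ be the least power of $2^{N-1}$ that is at least $\min\{B/\varepsilon,\ 2^{1-N}B_*\}$. For large $n$,
$$\log_2n\le b\le B_*,\qquad b\asymp\min(B,B_*).$$
Let $M$ be the largest power of $2^d$ with

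$$M\le\min\big\{(nb)^{d/(2\beta+d+d/N)},\ c_1bn^{1-1/N}\big\}, \tag{16}$$

where $c_1$ is a small constant. Since $b\le B_*$, for large $n$ both terms in the minimum are at least $b^N$. Thus $b^N\le2^dM$, and also $M\le B_*^N\le n$.

Define $J$ by $2^{JN}\le M<2^{(J+1)N}$. Let $D$ be the least power of $2^N$ with $Db\,2^{(J-1)(N-1)}\ge|\Lambda|$. Then

$$D\asymp M^{1/N}/b,\qquad m\asymp nbM^{-1/N}\gtrsim M^{1+2\beta/d}, \tag{17}$$

so that $K>J$. Take

$$\rho_j=\begin{cases}\max\{0,\ j-1-\lfloor(J-j)/(2N)\rfloor\},&j\le J,\\ J-1+\min\{a,\ \lfloor(j-J)/2\rfloor\},&j>J.\end{cases}$$

For $j\le J$ we have $v_j=\min\{j-1,\lfloor(J-j)/(2N)\rfloor\}$. For $j>J$ we have $v_j=\max\{j-J-a,\lceil(j-J)/2\rceil\}$. So the sequence is admissible. As $D|A_J|\asymp M/b$, condition (8) holds when $c_1$ is small.

*Assignment of the indices.* Create one *packet* for each district and each $w\in A_J$. Deal the indices of $\Lambda$ cyclically to the packets, in order of decreasing $\omega_\lambda$. Complete each packet to $b$ elements with dummy indices of weight zero, which are never emitted. The weight of a packet is at most the largest $\omega_\lambda$ plus the average weight of a packet. By (11),

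$$\sum_{\lambda\in\text{packet}}\omega_\lambda\lesssim\log n+b\lesssim b. \tag{18}$$

Within a district, attach a set of indices $\Lambda_{j,u}$ to each $u\in A_j$. For $j\le J$, it is the union of the packets $w$ that reduce to $u$. For $j>J$, divide $\Lambda_{j-1,u'}$ equally among the $u\in A_j$ that reduce to $u'$. These sets form nested partitions, and at level $j$ each has
$$G_j=b\,2^{(N-1)(\rho_J-\rho_j)}\ge1$$
elements. For $j\le J$ we have $G_j\le b2^{(N-1/2)(J-j)}$. By (11) and (18),

$$\mu_j:=2^{jN}\max_u\pi(\Lambda_{j,u})\lesssim\begin{cases}b\,2^{-(J-j)/2},&j\le J,\\ b\,2^{N(j-J)},&j>J.\end{cases} \tag{19}$$

*The messages.* Set

$$t_j=\begin{cases}\lceil8b/(J-j+1)\rceil,&j\le J,\\ 8b\,2^{(N+1)(j-J)},&j>J.\end{cases}$$

Since $J\le\log_2n\le b$, every $t_j$ is at least $8$. Sites send their tokens on wires (a). A processor $(Q,u)$ of level $j$ keeps those incoming tokens whose index lies in $\Lambda_{j,u}$. Say that there are $\nu$ of them.

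If $j<K$ and $\nu\ge1$, the processor *compresses* them as follows. It puts $k=\lceil\nu/t_j\rceil$ and divides the tokens into blocks of size $k$, with possibly one smaller block. Independently in each block, it picks a token uniformly and replaces every token of the block by a copy of that one. It sends the resulting multiset on its outgoing wires (b). Compression preserves the number of tokens, so $\nu\le n$ throughout.

To describe the multiset, one gives $\nu$, the token chosen in the smaller block, and the multiset of tokens chosen in the full blocks. The first two items take $O(\log n)$ bits. The third has at most $t_j$ elements of $2G_j$ kinds, so it has at most $\binom{2G_j+t_j}{t_j}$ possible values. For $j\le J$, the logarithm of this number is at most
$$t_j\log\big(e(1+2G_j/t_j)\big)\lesssim t_j(J-j+1)\lesssim b.$$
For $j>J$ we have $G_j=\max\{1,\ b2^{-(N-1)\lfloor(j-J)/2\rfloor}\}$, and the logarithm is at most
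$$2G_j\log\big(e(1+t_j/G_j)\big)\lesssim G_j(j-J+1)\lesssim b.$$
Thus every message has $O(b)$ bits.

*The error due to compression.* Fix $y=(\lambda,\pm)$. For a cube $Q$ in the district of $\lambda$, consider the one processor of $Q$ whose set contains $\lambda$. Let $\nu(Q)$ be the number of tokens it keeps, and $\nu_y(Q)$ the number of copies of $y$ among them, both before compression. Let $\hat T_y$ be the value of $\nu_y$ at level $K$. Define

$$E_j=\sum_{Q\text{ of level }j}\mathbb E\,\nu_y(Q)(\nu(Q)-1),\qquad W_j=\sum_{i\le j}E_i/t_i,\qquad W_0=0.$$

Order the compressions by level. The changes they make to the token counts are martingale differences, for the filtration that starts with the emitted tokens.

Consider one compression, at level $i$, and a set $\mathcal A$ of token values containing $y$. Suppose that block $q$ has size $k_q$, with $k_{q,y}$ copies of $y$ and $k_{q,\mathcal A}$ tokens in $\mathcal A$. The changes in the count of $y$ and in the count of $\mathcal A$ have conditional covariance

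$$\sum_qk_{q,y}(k_q-k_{q,\mathcal A})\le\nu_y(k-1)\le\nu_y(\nu-1)/t_i. \tag{20}$$

This vanishes unless the set of the processor contains $\lambda$.

Taking $\mathcal A=\{y\}$ gives $\mathbb E(\hat T_y-T_y)^2\le W_{K-1}$. Next take $\mathcal A=\Lambda_{j,u}\times\{+,-\}$, where $\lambda\in\Lambda_{j,u}$. By orthogonality of martingale differences, $E_j$ equals its value for the emitted tokens plus the expected covariances (20) at lower levels. Hence (12) gives $E_j\le L^2m\pi_\lambda\mu_j+W_{j-1}$, that is,

$$W_j\le(1+1/t_j)W_{j-1}+L^2m\pi_\lambda\,\mu_j/t_j.$$

Now use (19), $t_j\ge8$ and $\sum_{j>J}1/t_j\le1$. Since $9/8<\sqrt2$,

$$W_{K-1}\lesssim m\pi_\lambda\Big(\sum_{i\ge0}(9/8)^i(i+1)2^{-i/2}+\sum_{i\ge1}2^{-i}\Big)\lesssim m\pi_\lambda.$$

This is (13).

*Reports.* Each processor of level $K$ computes its coefficients $\hat\theta_\lambda$. It projects them on the intervals given by (9), which cannot increase their errors. It then rounds them to a grid of mesh $M^{-\beta/d-1/2}$, which does not change the order of (14). A rounded coefficient takes $O(\ell-|\lambda|+1)=O(\omega_\lambda)$ bits. By (18), a whole packet fits in a report of $O(b)$ bits. Each processor writes its coefficients in reserved positions of that report, and zeros elsewhere.

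Lemma 2 gives a recursion with $O(b)=O(B)$ bits. By (14), (16) and (17), its risk is

$$\lesssim M^{-2\beta/d}\asymp(nb)^{-\frac{2\beta}{2\beta+d+d/N}}+\big(bn^{1-1/N}\big)^{-\frac{2\beta}d}.$$

If $B\le B_*$, then $b\asymp B$, and these are the last two terms of (2). If $B>B_*$, then $b\asymp B_*$, and both terms are $\lesssim n^{-2\beta/(2\beta+d)}$. □

### 5.3. Theorem 3

We use the family $p_\theta$ of Section 5.1 and fix $U$. The packing argument gives the fourth term, since the faces broadcast at most $2NBs^{N-1}$ bits. Let $\mathcal F$ now be the trace of the Fisher information of these bits. The bound $\mathcal F\le n$ and (3) give the first term. The second term of $r(n,B\log_2n)$ is at most the first. By (3), it remains to prove that

$$\mathcal F\lesssim nBM^{-1/N}\log n\qquad(M\le n). \tag{21}$$

Divide $\mathcal I_n$ into $O(n/M)$ boxes with sides at most $M^{1/N}$. Let $O$ list all the bits broadcast on the faces of these boxes. It includes all the bits seen by the statistician.

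By induction on the rounds, $O=o$ holds exactly when each box, on receiving the incoming bits prescribed by $o$, emits the outgoing bits prescribed by $o$. The data of different boxes are therefore independent given $O$. Put $Z_Q=\mathbb E[S_Q\mid O]=\mathbb E[S_Q\mid O,X_{Q^c}]$. For distinct boxes,
$$\mathbb E\langle Z_Q,Z_{Q'}\rangle=\mathbb E\langle S_Q,S_{Q'}\rangle=0.$$
Hence $\mathcal F\le\sum_Q\mathbb E\|Z_Q\|^2$.

When $X_{Q^c}$ is fixed, $O$ is determined by the $b\lesssim BM^{1-1/N}$ bits broadcast on the faces of $Q$. Take $t=2+2\ln M$ and use
$$z^2\le\min(z^2,t^2)+4(|z|-t/2)_+^2.$$
The number $\nu_a$ of observations of $Q$ in cell $a$ is binomial with mean at most $1$. By Jensen's inequality,
$$\sum_a\mathbb E(|Z_{Q,a}|-t/2)_+^2\le2\sum_a\mathbb Ee^{\nu_a-t/2}\le C.$$
Lemma 1 now gives $\mathbb E\|Z_Q\|^2\lesssim BM^{1-1/N}\log n$. Summing over the boxes proves (21). □
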